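# On the Smoothness Required for Global Convergence of the Cautious BFGS Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Fukushima proved that the cautious BFGS method satisfies $\liminf\|g_k\|=0$ on nonconvex functions with a bounded level set and a Lipschitz continuous gradient. We prove the same conclusion, with either Wolfe-type or Armijo-type line search, for all functions that are bounded below and have a log-Lipschitz gradient. For Wolfe-type search we determine exactly which moduli of continuity, within a regular family, guarantee convergence in all dimensions. In particular, Hölder continuity of every exponent below one does not suffice in six variables. We also show that $\liminf$ cannot be replaced by $\lim$ in three variables, even for Lipschitz gradients. Both counterexamples use a suitably chosen initial matrix.

**Key words:** unconstrained optimization, BFGS method, cautious update, global convergence, modulus of continuity

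## 1 Introduction

The BFGS method is a standard tool for unconstrained optimization, and its global convergence on smooth convex problems is well understood [3, 4, 12]. Recently, Xie [15] obtained convergence theorems and counterexamples for some nonsmooth convex problems. On nonconvex problems the method can fail, as shown by Dai [5], Mascarenhas [10, 11] and, for arbitrary Wolfe constants, Diao [6].

Li and Fukushima [8] restored convergence by skipping the update when the observed curvature is small. They proved $\liminf\|g_k\|=0$, provided that the level set is bounded and the gradient is Lipschitz continuous. The closest later work known to us is that of Mannel [9]. He designed a limited memory method with a two-sided test, applied anew to all stored pairs, and proved that its accumulation points are stationary for continuously differentiable functions bounded below. His estimates depend on the finite memory, and he notes that he knows no such result for the standard cautious update. This leaves two questions about the original method: how much smoothness does it need, and are all its accumulation points stationary?

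This paper addresses both questions without changing the method. Suppose that $f$ is bounded below and that its gradient has a modulus of continuity of order $r\log(1/r)\,\kappa(\log(1/r))$ as $r\to0$, where $\kappa(t)\ge1$ is nondecreasing and $\kappa(t)/t$ is nonincreasing. We prove the following.

* With Wolfe-type search, $\liminf\|g_k\|=0$ holds for all such functions, in all dimensions and from all initial data, **if and only if** $\int^\infty dt/(t\kappa(t)^2)=\infty$.
* With Armijo-type search, this condition is necessary, and a slightly stronger one is sufficient. The log-Lipschitz case $\kappa\equiv1$ satisfies both.
* With either search, a nonstationary accumulation point can occur under the assumptions of [8].

The log-Lipschitz case covers, for example, thin-plate spline terms $\|x-c\|^2\log\|x-c\|$ on bounded sets, whose gradients are not Lipschitz continuous.

Section 2 recalls the algorithm. Section 3 proves the convergence theorems, and Section 4 constructs the counterexamples.

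Notation: $g$ is the gradient of $f$, $g_k=g(x_k)$, $\|\cdot\|$ is the Euclidean norm, and $\log^+=\max\{\log,0\}$. We write $a\lesssim b$ if $a\le Cb$ with a constant $C$ independent of the running indices and variables, and $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2 Algorithm

We minimize a continuously differentiable function $f:R^n\to R$ by iterations $x_{k+1}=x_k+\lambda_kp_k$ with $p_k=-B_k^{-1}g_k$. Put
$$s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad d_k=-g_k^Ts_k .$$
The BFGS formula is
$$B_{k+1}=B_k^-+\frac{y_ky_k^T}{y_k^Ts_k},\qquad B_k^-=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}.\tag{2.1}$$
Wolfe-type search, with $0<\sigma_1<\sigma_2<1$, selects any $\lambda_k>0$ such that
$$f(x_{k+1})\le f(x_k)-\sigma_1d_k,\qquad g_{k+1}^Ts_k\ge-\sigma_2d_k,\tag{2.2}$$
and prefers $\lambda_k=1$ when this value qualifies. Armijo-type search, with $\sigma,\rho\in(0,1)$, selects the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ such that
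$$f(x_k+\lambda p_k)\le f(x_k)+\sigma\lambda g_k^Tp_k.\tag{2.3}$$
The cautious update is motivated by the following result.

**Lemma 2.1** (Powell [12]). *If $f$ is bounded below and the ordinary BFGS method with (2.2) keeps $\|y_k\|^2/y_k^Ts_k$ bounded, then*
$$\liminf_{k\to\infty}\|g_k\|=0.\tag{2.4}$$

**Algorithm 1** (Li and Fukushima [8]).

**Step 0** Fix $x_0$, a symmetric positive definite $B_0$, the line search constants, and $\epsilon,\alpha>0$. Set $k=0$.

**Step 1** Compute $p_k=-B_k^{-1}g_k$.

**Step 2** Find $\lambda_k$ by the chosen line search and set $x_{k+1}=x_k+\lambda_kp_k$.

**Step 3** Compute $B_{k+1}$ from (2.1) if
$$y_k^Ts_k\ge\epsilon\|g_k\|^\alpha\|s_k\|^2,\tag{2.5}$$
and set $B_{k+1}=B_k$ otherwise.

**Step 4** Increase $k$ by one and return to Step 1.

**Remark.** We assume $g_k\ne0$ for all $k$, since otherwise a stationary point has been found. Each $B_k$ is positive definite and each $B_k^-$ is positive semidefinite. The iterates stay in $\Omega=\{x\mid f(x)\le f(x_0)\}$, and $\sum d_k<\infty$ if $f$ is bounded below.

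## 3 Global Convergence

Throughout the paper, $\kappa:[2,\infty)\to[1,\infty)$ is nondecreasing and $\kappa(t)/t$ is nonincreasing. Define
$$u(r)=2+\log^+(1/r),\qquad \ell(t)=t\kappa(t),\qquad \omega(r)=r\,\ell(u(r)),\qquad\omega(0)=0.\tag{3.1}$$
Then $\ell(ct)\le c^2\ell(t)$ for $c\ge1$, so $\ell(t)\lesssim t^2$. The function $\omega$ is continuous. It is nondecreasing because $r\,u(r)^2$ is, and $\omega(r)/r$ is nonincreasing and at least one.

**Assumption A.** The continuously differentiable function $f$ is bounded below, and for some $L>0$,
$$\|g(x)-g(x')\|\le L\,\omega(\|x-x'\|)\qquad\forall x,x'\in\Omega.\tag{3.2}$$

The assumption of [8] implies Assumption A for every $\kappa$. We shall use the conditions
$$\int_{e^2}^\infty\frac{dt}{t\,\kappa(t)^2}=\infty\tag{3.3}$$
and
$$\int_{e^2}^\infty\frac{dt}{t\,\kappa(t)^2\,\ell(\log t)}=\infty .\tag{3.4}$$
Both hold for $\kappa\equiv1$.

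**Lemma 3.1.** *Let Assumption A hold. Then $d_k\lesssim\|s_k\|\omega(\|s_k\|)$ for every Wolfe step, and for every Armijo step with $\lambda_k<1$.*

**Proof.** For a Wolfe step, use $(1-\sigma_2)d_k\le y_k^Ts_k$ and (3.2).

For an Armijo step, let $\lambda^*$ be the largest number in $[\lambda_k,\lambda_k/\rho]$ satisfying (2.3), and put $x^*=x_k+\lambda^*p_k\in\Omega$. Since (2.3) fails immediately to the right of $\lambda^*$, we have $g(x^*)^Tp_k\ge\sigma g_k^Tp_k$. Hence
$$(1-\sigma)d_k\le(g(x^*)-g_k)^Ts_k\le L\rho^{-1}\|s_k\|\omega(\|s_k\|).\qquad\square$$

Let $\bar K$ be the set of indices satisfying (2.5). As in [8], we treat finite $\bar K$ first.

**Theorem 3.1.** *If Assumption A holds and $\bar K$ is finite, then $g_k\to0$.*

**Proof.** Since $B_k$ is eventually constant, $d_k\asymp\|g_k\|\|s_k\|$ and $\|p_k\|\asymp\|g_k\|$. Suppose that $\|g_k\|$ is bounded away from zero on a subsequence. Then $s_k\to0$ and $\lambda_k\to0$ along it. Lemma 3.1 gives $\|g_k\|\lesssim\omega(\|s_k\|)\to0$ along it, a contradiction. $\square$

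In the next three lemmas we suppose that Assumption A holds, that $\bar K$ is infinite, and that
$$\|g_k\|\ge\delta>0\qquad\forall k.\tag{3.5}$$
We renumber the iterations in $\bar K$ as $j=1,2,\dots$. Thus $B_1$ now denotes the initial matrix, and $B_{j+1}$ is the update of $B_j$. Put
$$a_j=\frac{\|B_js_j\|^2}{s_j^TB_js_j},\quad b_j=\frac{\|y_j\|^2}{y_j^Ts_j},\quad r_j=\frac{y_j^Ts_j}{s_j^TB_js_j},\quad R_j=\frac{s_j^TB_js_j}{\|s_j\|^2},\quad e_j=\frac{d_j}{\|g_j\|},$$
and $u_j=u(\|s_j\|)$. From $B_js_j=-\lambda_jg_j$ and (3.5),
$$a_je_j=\lambda_j\|g_j\|,\qquad r_j=\frac{y_j^Ts_j}{a_je_j^2},\qquad e_j\le\|s_j\|,\qquad\sum e_j<\infty.\tag{3.6}$$
From (2.5), (3.2) and (3.5),
$$y_j^Ts_j\gtrsim\|s_j\|^2,\qquad b_j\lesssim\ell(u_j)^2\lesssim u_j^4.\tag{3.7}$$

Let $T_N=\operatorname{tr}B_1+\sum_{j\le N}b_j$. We use the classical identities $\operatorname{tr}B_{j+1}=\operatorname{tr}B_j-a_j+b_j$ and $\det B_{j+1}=r_j\det B_j$ (see [3, 12]). Together with $\operatorname{tr}B_N^-\ge0$, they give
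$$\sum_{j\le N}a_j\le T_{N-1},\qquad\sum_{j\le N}\log r_j\le n\log T_N-\log\det B_1.\tag{3.8}$$

Here $b_j$ may be unbounded, so the linear trace bound used in [8] is not available. However, a large $b_j$ requires a very short step, and the determinant will limit how short the steps can be. The first lemma is needed only for unit Armijo steps.

**Lemma 3.2.** *For every $J\subset\{1,\dots,N\}$,*
$$\sum_{j\in J}\log^+R_j\lesssim1+|J|^{2/3}\Big(\sum_{j\le N}u_j\Big)^{1/3}.$$

**Proof.** For positive semidefinite $B$, put $\phi(B)=\log\det(I+B)\ge0$. This function is monotone in $B$, and $\phi(B+tI)\le\phi(B)+n\log(1+t)$ for $t\ge0$. The determinant formula for a rank-one change gives
$$\frac{\det(I+B_j^-)}{\det(I+B_j)}=\frac{s_j^TB_j(I+B_j)^{-1}s_j}{s_j^TB_js_j}\le\min\{1,1/R_j\}.$$
Thus $\log^+R_j\le\phi(B_j)-\phi(B_j^-)$.

Write $J=\{j_1<\dots<j_m\}$, $j_0=1$ and $Y_l=\sum_{j_{l-1}\le j<j_l}u_j$. For $l\ge2$, (2.1) and (3.7) give $B_{j_l}\preceq B^-_{j_{l-1}}+CY_l^4I$. For $l=1$ the same holds with $B_1$ in place of $B_{j_0}^-$. Telescoping, we obtain
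$$\sum_{j\in J}\log^+R_j\le\phi(B_1)+n\sum_{l=1}^m\log(1+CY_l^4)\lesssim1+\sum_{l=1}^mY_l^{1/3}.$$
Hölder's inequality completes the proof. $\square$

Put $\Lambda(T)=1$ for Wolfe-type search and $\Lambda(T)=\ell(\log T)$ for Armijo-type search.

**Lemma 3.3.** *For all sufficiently large $T$ and all $N\ge1$ with $T_{N-1}\le T$, we have $N\lesssim T$ and*
$$T_N\lesssim\kappa(T)^2\Big\{\Lambda(T)\Big(\sum_{j\le N}\sqrt{a_je_j}\Big)^2+\log^4T\Big\}.\tag{3.9}$$

**Proof.** For $j\le N$ put
$$z_j=\Lambda(T)a_je_j,\qquad q_j=1+\log^+(1/z_j),\qquad Q=\sum_{j\le N}q_j,\qquad W=\sum_{j\le N}\sqrt{z_j}.$$
By (3.6) and (3.8), $1/\|s_j\|\le1/e_j\le T\Lambda(T)/z_j$. Since $\Lambda(T)\lesssim\log^2T$, it follows that
$$u_j\lesssim q_j+\log T\lesssim q_j\log T.\tag{3.10}$$

Let $J$ be empty for Wolfe-type search, and let $J=\{j\le N\mid\lambda_j=1\}$ for Armijo-type search. We claim that
$$\log r_j\ge\tfrac12q_j-C\sqrt{z_j}-\mathbf 1_J(j)\log^+R_j.\tag{3.11}$$

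A Wolfe step has $y_j^Ts_j\gtrsim e_j$, so $r_j\gtrsim1/z_j$. For an Armijo step with $\lambda_j<1$, Lemma 3.1, (3.7) and (3.10) give
$$y_j^Ts_j\gtrsim\|s_j\|^2\gtrsim\frac{e_j}{\ell(u_j)}\gtrsim\frac{e_j}{q_j^2\Lambda(T)}.$$
In both cases $\log r_j\ge\log(1/z_j)-2\log q_j-C_1$ for a constant $C_1$. The right-hand side exceeds $q_j/2$ when $z_j$ is below some fixed positive number. For larger $z_j$, the number $q_j$ is bounded and $\log z_j\le2\sqrt{z_j}$. This proves (3.11) for $j\notin J$.

For $j\in J$, (3.6) gives $z_j\ge\delta\log T\ge1$, so $q_j=1$. Also $r_j\gtrsim1/R_j$ by (3.7). Hence (3.11) holds for $j\in J$ as well.

The last bound on $z_j$ also gives $|J|\lesssim W/\sqrt{\log T}$. Lemma 3.2 and (3.10) therefore yield
$$\sum_{j\in J}\log^+R_j\lesssim1+W^{2/3}Q^{1/3}.$$
Moreover, $T_N\le T+b_N\lesssim T+(Q+\log T)^4$. Summing (3.11) and using (3.8), we find
$$Q\lesssim W+W^{2/3}Q^{1/3}+\log T+\log Q.$$
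By Young's inequality, $Q\lesssim W+\log T$.

The Cauchy–Schwarz inequality gives $W^2\le T\Lambda(T)\sum e_j$. Hence $N\le Q\lesssim T$ and $u_j\lesssim T$, so that $\kappa(u_j)\lesssim\kappa(T)$. Finally, (3.7) and (3.10) give
$$T_N\lesssim\kappa(T)^2\sum_{j\le N}u_j^2\lesssim\kappa(T)^2(Q^2+Q\log^2T)\lesssim\kappa(T)^2(W^2+\log^4T).\qquad\square$$

**Lemma 3.4.** *The integral $\int_{e^2}^\infty dt/(t\kappa(t)^2\Lambda(t))$ is finite.*

**Proof.** The bound $N\lesssim T$ in Lemma 3.3 shows that $T_N\to\infty$. Put $I_0=\{j\mid T_{j-1}\le1\}$ and $I_l=\{j\mid4^{l-1}<T_{j-1}\le4^l\}$ for $l\ge1$. Let $E_l=\sum_{j\in I_l}e_j$. Then $\sum E_l<\infty$, and $\sum_{j\in I_l}a_j\le4^l$ by (3.8).

For large $i$, choose $N$ with $T_{N-1}\le4^i<T_N$. Two applications of the Cauchy–Schwarz inequality give
$$\Big(\sum_{j\le N}\sqrt{a_je_j}\Big)^2\le\Big(\sum_{l\le i}2^l\sqrt{E_l}\Big)^2\le2^{i+1}\sum_{l\le i}2^lE_l .$$
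Thus (3.9) with $T=4^i$ implies
$$\frac1{\kappa(4^i)^2\Lambda(4^i)}\lesssim\sum_{l\le i}2^{l-i}E_l+i^44^{-i}.$$
The right-hand side is summable over $i$. Since $\kappa^2\Lambda$ is nondecreasing, the integral is finite. $\square$

We can now prove the main theorems.

**Theorem 3.2.** *Let Assumption A and (3.4) hold. Then Algorithm 1 with Armijo-type line search satisfies (2.4).*

**Proof.** Otherwise (3.5) holds, and $\bar K$ is infinite by Theorem 3.1. Then Lemma 3.4 contradicts (3.4). $\square$

**Theorem 3.3.** *Let Assumption A and (3.3) hold. Then Algorithm 1 with Wolfe-type line search satisfies (2.4).*

**Proof.** Repeat the preceding argument with $\Lambda\equiv1$. $\square$

For Wolfe-type search, Lemmas 3.3 and 3.4 use (2.5) and (3.2) only through the bound on $b_j$ in (3.7). They therefore also prove the following extension of Lemma 2.1.

**Theorem 3.4.** *Let $f$ be continuously differentiable and bounded below, and let (3.3) hold. If the ordinary BFGS method with (2.2) satisfies $\|y_k\|^2/y_k^Ts_k\lesssim\ell(u(\|s_k\|))^2$, then (2.4) holds.*

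## 4 Counterexamples

This section shows that (3.3) is necessary and that the lower limit in (2.4) cannot be replaced by a limit. The parameters $\epsilon,\alpha,\sigma,\rho,\sigma_1,\sigma_2$ are arbitrary and fixed. Like Mascarenhas [11], we prescribe the iterates first and obtain $f$ by Whitney extension.

A *formal run* consists of a bounded sequence of distinct points $x_k$, vectors $g_k\neq0$, symmetric positive definite matrices $B_k$ and stepsizes $\lambda_k\in\{1,\rho,\rho^2,\dots\}$ that obey $B_ks_k=-\lambda_kg_k$, Step 3, and
$$|g_{k+1}^Ts_k|\le\sigma_2d_k.\tag{4.1}$$
We put $f_0=0$ and $f_{k+1}=f_k-d_k$.

**Lemma 4.1.** *Let $\omega$ be given by (3.1), or let $\omega(r)=r$. Suppose that a formal run has the following properties.*

*(a) For all $k<l$, with $r=\|x_l-x_k\|$,*
$$\|g_l-g_k\|\lesssim\omega(r),\qquad|f_l-f_k-g_k^T(x_l-x_k)|\lesssim r\omega(r).$$

*(b) If $\lambda_k<1$, then $d_k\lesssim\|s_k\|^2$, and $\|x_k+ts_k-x_l\|\gtrsim t\|s_k\|$ for all $t\ge1/\rho$ and all $l$.*

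*Then there is a continuously differentiable $f$ with bounded level sets, satisfying (3.2) on all of $R^n$, for which the formal run is a run of Algorithm 1 with each of the two line searches.*

**Proof.** Property (a) implies the same inequalities for $k>l$, and the data extend continuously to the closure $X$ of $\{x_k\}$. The Whitney–Glaeser theorem ([7], [13, Chapter VI]) states that data satisfying these inequalities on a closed set are the values and gradients of some $F\in C^1(R^n)$ whose gradient has modulus of continuity $C\omega$.

Let $d_X$ be the distance to $X$. By [13, Chapter VI, Theorem 2], there is a smooth function $\tilde d\asymp d_X$ on $R^n\setminus X$ with $\|\nabla\tilde d\|\lesssim1$ and $\|\nabla^2\tilde d\|\lesssim1/d_X$. Define $\Phi$ by $\Phi(0)=0$ and $\Phi'(r)=r^{-1}\int_0^r\omega$. Then $\omega/2\le\Phi'\le\omega$ and $0\le\Phi''(r)\le\omega(r)/r$. Put $\psi=\Phi\circ\tilde d$ off $X$ and $\psi=0$ on $X$. Off $X$,
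$$\psi\asymp d_X\,\omega(d_X),\qquad\|\nabla\psi\|\lesssim\omega(d_X),\qquad\|\nabla^2\psi\|\lesssim\omega(d_X)/d_X.$$
Thus $\psi\in C^1$ and $\nabla\psi=0$ on $X$. Moreover, $\|\nabla\psi(x)-\nabla\psi(x')\|\lesssim\omega(\|x-x'\|)$. This follows from the Hessian bound if $\|x-x'\|\le d_X(x)/2$, and from the gradient bound otherwise.

Let $f=F+M\psi$. Whenever $d_X(x)\gtrsim r:=\|x-x_k\|$, we have
$$f(x)\ge f_k+g_k^T(x-x_k)+(cM-C)\,r\omega(r),$$
with $c,C>0$ independent of $M$. Take $M$ large. For $k=0$ and large $r$, this inequality shows that $f(x)\to\infty$. If $\lambda_k<1$ and $x=x_k+ts_k$ with $t\ge1/\rho$, it applies by (b). Since $td_k\lesssim r^2\le r\omega(r)$, it gives $f(x)\ge f_k$.

Hence all powers of $\rho$ in $(\lambda_k,1]$ are rejected. The stepsize $\lambda_k$ satisfies (2.2) and (2.3), by (4.1) and $f_{k+1}=f_k-d_k$. $\square$

The first example lives in $R^6=R^2\times R\times R^3$, with points $(v,z,\xi)$. Put
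$$m_\pm=\epsilon2^{\pm\alpha},\qquad\mu=m_-/2,\qquad\gamma=4m_+,\qquad A=7\gamma/m_-\ge28,\qquad\theta=1-\sigma_2/2.$$
For $w\in R^2$, $\beta>0$ and a positive definite $2\times2$ matrix $S$, let $B(S,w,\beta)$ be the matrix of the quadratic form
$$v^TSv+\beta(z+w^Tv)^2+\mu\|\xi\|^2.$$
We write steps and gradients as
$$[v,z,\xi]_w=(v,\,z-w^Tv,\,\xi),\qquad\langle e,\zeta,\pi\rangle_w=(e+\zeta w,\,\zeta,\,\pi).$$
Their inner product is $e^Tv+\zeta z+\pi^T\xi$, and $B(S,w,\beta)[v,z,\xi]_w=\langle Sv,\beta z,\mu\xi\rangle_w$.

**Lemma 4.2.** *Let $B=B(S,w,\beta)$, $v\ne0$ and $\lambda>0$. Put*
$$e=-\frac{Sv}\lambda,\qquad\vartheta=\frac{\lambda^2}{\beta\,v^TSv},\qquad\bar w=w-\vartheta e,\qquad\bar\beta=\frac\beta{1+\vartheta}.$$
*The gradient $g=\langle e,1,0\rangle_w=\langle(1+\vartheta)e,1,0\rangle_{\bar w}$ gives the step $s=-\lambda B^{-1}g=[v,0,0]_{\bar w}$. If $y=\langle\hat y,\zeta,0\rangle_{\bar w}$ and $t=\hat y^Tv>0$, then $y^Ts=t$, and (2.1) produces $B(S',w',\beta')$, where*
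$$\beta'=\bar\beta+\frac{\zeta^2}t,\qquad w'=\bar w+\frac{\zeta\hat y}{t\beta'},\qquad S'=S-\frac{Svv^TS}{v^TSv}+\frac{\bar\beta}{\beta'}\frac{\hat y\hat y^T}t.$$

**Proof.** We have $s=[v,-\lambda/\beta,0]_w$ and $\bar w^Tv=w^Tv+\lambda/\beta$, which gives the formula for $s$. Also $g^TB^{-1}g=1/(\bar\beta\vartheta)$, so $B^-=B-\bar\beta\vartheta gg^T$.

Evaluate (2.1) at $[v_0,z_0,\xi_0]_w$, and put $E=e^Tv_0$, $Y=\hat y^Tv_0$ and $Z=z_0-\vartheta E$. The assertion follows from $\beta\vartheta E^2=(v^TSv_0)^2/v^TSv$ and the identities
$$\beta z_0^2-\bar\beta\vartheta(E+z_0)^2=\bar\beta Z^2-\beta\vartheta E^2,$$
$$\bar\beta Z^2+\frac{(Y+\zeta Z)^2}t=\beta'\Big(Z+\frac{\zeta Y}{t\beta'}\Big)^2+\frac{\bar\beta Y^2}{\beta't}.\qquad\square$$

We need two further published results.

* (Assouad [1, Section 4].) There is a curve $\Gamma:[0,1]\to R^3$ with $\|\Gamma(\tau)-\Gamma(\tau')\|\asymp|\tau-\tau'|^{1/2}$.
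* (Bárány and Grinberg [2].) Every finite sequence of vectors in the unit ball of $R^2$ can be given signs so that all partial sums have norm at most $4$.

We use the rough curve $\Gamma$ to let $f$ decrease along an infinitely long bounded path. This idea goes back to Whitney [14].

**Theorem 4.1.** *Suppose that the integral in (3.3) is finite. Then there exist $f:R^6\to R$, $x_0$ and $B_0$ such that Assumption A holds, the level sets of $f$ are bounded, and Algorithm 1 has a run, valid for both line searches, with $\frac12\le\|g_k\|\le2$ for all $k$.*

**Proof.** We construct a formal run in stages. In each stage, many updates make $\det S$ exponentially small while decreasing $\beta$. One exponentially short step then replenishes $\beta$.

*Part 1: scales.* Let $N_i$ be the least integer $N\ge2$ with $\ell(N)\ge2^i$, and put $h_i^2=2N_i/(\gamma4^i)$. The properties of $\ell$ give
$$\ell(N_i)\asymp2^i,\qquad N_i\gtrsim2^{i/2},\qquad N_i\le N_{i+1}\le2N_i,\qquad h_{i+1}^2\le h_i^2/2.$$
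Hence $N_ih_i^2\asymp\kappa(N_i)^{-2}\lesssim\kappa(2^{i/2})^{-2}$, which is summable by hypothesis. We use the stages $i\ge i_0$, with $i_0$ sufficiently large. No implied constant depends on $i_0$. In particular, we may assume $\sum_{i\ge i_0}(N_i+1)h_i^2\le1$.

Stage $i$ consists of $N_i$ *contracting* rounds followed by one *refilling* round. Each round has three iterations and scale $h=h_i$. At the start of a round the matrix is $B(S,w,\beta)$, where, for one ordering of the coordinates of $R^2$,
$$S=\gamma\begin{pmatrix}1&\eta\\ \eta&\eta^2+D\end{pmatrix},\qquad0\le\eta\le\sqrt\theta,\qquad0<D\le\frac1{N_i},\qquad\frac{4^i}2\le\beta\le4^i.\tag{4.2}$$
At the start of a stage, $\beta=4^i$. Initially $\eta=0$, $D=1/N_{i_0}$, $w=0$ and $x_0=(0,0,\Gamma(0))$.

*Part 2: the first iteration of a round.* This iteration is given by Lemma 4.2. We write the new gradient as $g+y=\langle e',\zeta',0\rangle_{w'}$, where $\zeta'=1+\zeta$.

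In a contracting round, put $\eta'=\sqrt{\theta(1-D)}$ and take
$$\lambda=1,\qquad v=\pm h(1,0),\qquad\hat y=\pm\gamma h(\theta,\eta'),\qquad\zeta=0.$$
The common sign is chosen in Part 5. Then
$$\vartheta=\frac{4^i}{2N_i\beta}\le\frac1{N_i},\qquad y^Ts=\theta\gamma h^2,\qquad d=(1+\vartheta)\gamma h^2,\qquad S'=\gamma\begin{pmatrix}\theta&\eta'\\ \eta'&1\end{pmatrix}.$$
So (4.1) holds for large $i_0$. After the coordinates are exchanged, $S'$ has the form (4.2) with parameters $\eta'$ and $\theta D$. Since $0<\beta-\beta'\le\beta\vartheta=4^i/(2N_i)$, the bounds (4.2) persist through all $N_i$ contracting rounds.

Furthermore, $\|w'-w\|\lesssim h/N_i$. In the coordinates before the exchange,
$$e'=\mp\gamma h\big(1+\vartheta-\theta,\ (1+\vartheta)\eta-\eta'\big).$$
Consequently,
$$|(S'^{-1}e')_1|=h\,\frac{(1+\vartheta)(1-\eta\eta')-\theta D}{\theta D}\ge h\big((1-\theta)N_i-1\big),$$
and $e'^TS'^{-1}e'\ge(e'_1)^2/(\gamma\theta)\gtrsim h^2$.

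In the refilling round we have $D\le\theta^{N_i}/N_i$. Let $\lambda<1$ be the power of $\rho$ with $N_iD\le\lambda<N_iD/\rho$. Take $v=r(-\eta,1)$, so that $Sv=\gamma Dr(0,1)$. Choose $r>0$ so that $\vartheta=\lambda^2/(\beta\gamma Dr^2)$ equals $\lambda/D-1\asymp N_i$, and put
$$\hat y=-(1+\vartheta)e=\gamma r(0,1),\qquad\zeta=-r\sqrt{\gamma(4^{i+1}-\bar\beta)}.$$
Then $y^Ts=d=\gamma r^2$, so (4.1) holds. We obtain $\beta'=4^{i+1}$. The matrix $S'$ has the form (4.2) with the same $\eta$ and with $D'=\bar\beta/\beta'\asymp1/N_i$. Also $D'\le1/(4N_i)\le1/N_{i+1}$, as the next stage requires.

Since $r^2\asymp DN_i4^{-i}\le\theta^{N_i}4^{-i}$, we have
$$r+|\zeta|\lesssim2^ir\lesssim\theta^{N_i/2}=o(h_i),\qquad u(r)\gtrsim N_i,\qquad 2^ir\lesssim\omega(r).\tag{4.3}$$
Finally, $w'=\bar w-c(0,1)$ with $c=|\zeta|/(r\beta')\asymp2^{-i}\asymp h/\sqrt{N_i}$. Thus $\|w'-w\|\lesssim h$ and
$$e'=\zeta'c\,(0,1),\qquad S'^{-1}e'=\frac{\zeta'c}{\gamma D'}(-\eta,1).\tag{4.4}$$

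In both kinds of round, with $P=e'^TS'^{-1}e'$, we have obtained
$$0<\zeta'\le1,\qquad\|e'\|\le3\gamma h,\qquad\|S'^{-1}e'\|\gtrsim\sqrt{N_i}\,h,\qquad\beta'P\gtrsim N_i.\tag{4.5}$$

*Part 3: the other two iterations.* These keep the matrix $B(S',w',\beta')$. Let $\tau$ be the sum of the squared scales of all earlier rounds, and put $\Delta=\Gamma(\tau+h^2)-\Gamma(\tau)$. Then $\|\Delta\|\asymp h$.

By (4.5), there is a power $\lambda'<1$ of $\rho$ such that $v'=-\lambda'S'^{-1}e'$ satisfies $Ah\le\|v'\|<Ah/\rho$. The second step is
$$s'=[v',-\lambda'\zeta'/\beta',0]_{w'},$$
and we prescribe the next gradient as $\langle0,1,-\mu\Delta\rangle_{w'}$. Its inner product with $s'$ is $-\lambda'\zeta'/\beta'$, while $d'=\lambda'(P+\zeta'^2/\beta')$. Hence (4.5) implies (4.1) and
$$y'^Ts'\le d'\le2\lambda'P=-2e'^Tv'\le6\gamma h\|v'\|<m_-\|s'\|^2.\tag{4.6}$$

The third step is the unit step $s''=[0,-1/\beta',\Delta]_{w'}$. It is followed by the first gradient of the next round, which has the form $\langle e^+,1,0\rangle_{w'}$. The inner product of this gradient with $s''$ is $-1/\beta'$, while $d''=\mu\|\Delta\|^2+1/\beta'$. Since $\beta'h^2\gtrsim N_i$, (4.1) holds again, and
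$$y''^Ts''=\mu\|\Delta\|^2<m_-\|s''\|^2.\tag{4.7}$$

*Part 4: the cautious test.* The total variation of $w$ in stage $i$, including the intermediate values $\bar w$, is $O(h_i)$. Thus these vectors have norm at most one and lie within $O(h_i)$ of a limit $w_*$. Put $g_*=(w_*,1,0)$, and let $h(k)$ be the scale of iteration $k$. The preceding formulas give
$$\|g_k-g_*\|\lesssim h(k),\qquad\|s_k\|\lesssim h(k),\qquad d_k\lesssim\|s_k\|^2.\tag{4.8}$$
Hence $\frac12\le\|g_k\|\le2$, and $m_-\le\epsilon\|g_k\|^\alpha\le m_+$.

The first step of each round satisfies $\|s\|\le\sqrt2\|v\|\le2h$ and $y^Ts\ge\gamma\|v\|^2/2\ge m_+\|s\|^2$, so it passes (2.5). The other two steps fail (2.5) by (4.6) and (4.7). Thus the matrices obey Step 3.

*Part 5: property (a).* Changing the sign of a contracting round reverses its displacement $v+v'$ in $R^2$. It does not affect the $R^2$-displacements of other rounds. By the Bárány–Grinberg theorem, we can choose the signs so that all partial sums of these displacements in stage $i$ are $O(h_i)$. Since $h_i$ decreases geometrically, the $R^2$-component of $x_l-x_k$ is then $O(h(k))$ for all $l>k$.

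For $k<l$ put $H^2=\sum_{k\le j<l}h(j)^2$, so that $h(k)\le H\le\sqrt3$. By (4.8),
$$|f_l-f_k|\lesssim H^2,\qquad|g_*^T(x_l-x_k)|\le\sum_{k\le j<l}\big(d_j+\|g_j-g_*\|\|s_j\|\big)\lesssim H^2.\tag{4.9}$$
In particular, the $z$-component of $x_l-x_k$ is $O(H)$.

The three iterations of a round start at points with the same $\xi$-component $\Gamma(\tau)$. If $k$ and $l$ belong to different rounds, their values of $\tau$ differ by an amount between $H^2/5$ and $H^2$. Therefore
$$\|x_l-x_k\|\asymp\|\xi_l-\xi_k\|\asymp H.\tag{4.10}$$
Within one round, $\|s\|\le2h$ and $\|s'\|\ge Ah$, and $\|s\|\ge h$ if the round is contracting. Hence $\|x_l-x_k\|\asymp H$ for every pair except the endpoints of the first step of a refilling round. For all other pairs, (a) follows from (4.8), (4.9) and $\omega(r)\ge r$.

For an exceptional pair, $f_{k+1}-f_k-g_k^Ts_k=0$, and (4.3) gives $\|y_k\|\lesssim\omega(r)\le\omega(\|s_k\|)$. This proves (a). These estimates also show that the points are distinct and bounded.

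*Part 6: property (b).* Let $\lambda_k<1$ and $x=x_k+ts_k$ with $t\ge1/\rho$. Then $k$ is a second iteration or the first iteration of a refilling round. In both cases $x$ has the same $\xi$-component as $x_k$.

If $l$ belongs to another round, (4.10) gives $\|x_l-x_k\|\lesssim\|x-x_l\|$. The triangle inequality then gives $t\|s_k\|\lesssim\|x-x_l\|$. For $l=k$ and $l=k+1$, we have $\|x-x_l\|\ge(1-\rho)t\|s_k\|$.

One point of the round remains. If $k$ is a second iteration, then $\|x-x_{k-1}\|\ge t\|s_k\|-2h\ge t\|s_k\|/2$. Otherwise the $R^2$-component of $x-x_{k+2}$ is $(t-1)v-v'$. By (4.4), $-v'$ is a positive multiple of $v$, so this component has norm at least $(t-1)\|v\|\gtrsim t\|s_k\|$.

Together with (4.8), this proves (b), and Lemma 4.1 completes the proof. $\square$

Theorems 3.3 and 4.1 give the equivalence stated in the introduction. For $\kappa(t)=t$, the gradient in Theorem 4.1 is Hölder continuous on bounded sets with every exponent below one. We now turn to accumulation points.

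**Theorem 4.2.** *There exist $f:R^3\to R$ with bounded level sets and a globally Lipschitz gradient, and initial data $x_0,B_0$, such that Algorithm 1 with either line search takes only unit steps and satisfies $\limsup\|g_k\|\ge2$. In particular, $\{x_k\}$ has a nonstationary accumulation point.*

**Proof.** We use rounds with $h=2^{-j}$, $j\ge j_0$, where $j_0$ is large. In each round, let $\delta$ be the smallest power of $1/4$ with $\epsilon\delta^\alpha>2h$. Then $\epsilon\delta^\alpha\le2\cdot4^\alpha h$, so $\delta\to0$. Start from $x_0=0$. Each round begins with the positive definite matrix
$$B(h)=\begin{pmatrix}2h&-1&0\\-1&1/h&0\\0&0&1\end{pmatrix}.$$
The first coordinate $t$ of the iterate runs through $0,\delta,2\delta,4\delta,\dots,1,2$ and then returns to $0$, as follows.

| $t$ | $g_k$ | $s_k$ | $B_k$ |
|---|---|---|---|
| $0$ | $(-\delta h,0,0)$ | $\delta(1,h,0)$ | $B(h)$ |
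| $\delta,4\delta,\dots,1$ | $t(-h,1,0)$ | $(t,0,0)$ | $B(h/2)$ |
| $2\delta,8\delta,\dots,\frac12$ | $(0,-t,0)$ | $t(1,h,0)$ | $B(h/2)$ |
| $2$ | $(0,2,-\sqrt h)$ | $(-2,-2h,\sqrt h)$ | $B(h/2)$ |

Every row satisfies $B_ks_k=-g_k$. In the first three rows $g_{k+1}^Ts_k=0$. In the last row $d_k=5h$ and $g_{k+1}^Ts_k=\delta^+h$, where $\delta^+$ is the next value of $\delta$. Thus (4.1) holds.

In the first row $y_k=(0,\delta,0)$, and for small $h$,
$$y_k^Ts_k/\|s_k\|^2\ge h/2\ge\epsilon(\delta h)^\alpha.$$
So the update is made. It adds $\operatorname{diag}(-h,1/h,0)$ to $B(h)$, which gives $B(h/2)$. In the other rows,
$$y_k^Ts_k/\|s_k\|^2\le2h<\epsilon\delta^\alpha\le\epsilon\|g_k\|^\alpha,$$
so the update is skipped. The second and third coordinates change by $O(h)$ and $\sqrt h$ in a round. The points are therefore bounded and distinct, and we have a formal run.

It remains to check (a) with $\omega(r)=r$, since (b) is vacuous. Two points of one round with first coordinates $t<t'$ have distance $\asymp t'$. Their gradients are $O(t')$ and their values differ by $O(t'^2)$, so (a) holds for them.

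Now let $x_k$ belong to the round with parameter $h$, and $x_l$ to a later round. Then $\|x_l-x_k\|\ge\sqrt h$. In all rounds, the second component of the gradient is the same function $\chi$ of the first coordinate:
$$\chi(0)=0,\qquad\chi(2^{-m})=(-1/2)^m\quad(m\ge0),\qquad\chi(2)=2.$$
This function has Lipschitz constant at most $3$. The other components of $g_l-g_k$ are $O(\sqrt h)$, so the first inequality in (a) holds. Finally,
$$g_k=(O(h),O(1),O(\sqrt h)),\qquad x_l-x_k=(O(1),O(h),O(\sqrt h)),\qquad f_l-f_k=O(h),$$
which gives the second inequality. Lemma 4.1 applies, and $\|g_k\|\ge2$ at the last iteration of every round. $\square$

## 5 Conclusion

We have extended the global convergence theorem of Li and Fukushima, for both line searches, to functions that are bounded below and have log-Lipschitz gradients. For moduli $r\log^p(1/r)$, convergence in all dimensions holds exactly when $p\le1$. For Wolfe-type search, condition (3.3) is necessary and sufficient throughout the family (3.1). The conclusion $\liminf\|g_k\|=0$ cannot be strengthened to $g_k\to0$, even under the original assumptions.

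For Armijo-type search, a gap remains between (3.3) and (3.4). For instance, we do not decide the moduli $r\log(1/r)(\log\log(1/r))^p$ with $0<p\le1/2$. We also do not know the smallest dimensions in which the two counterexamples exist.
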